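# Short proofs for multi-label cooperative cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jegelka and Bilmes studied multi-label energies with nonnegative unary terms and a nonnegative, nondecreasing submodular cost on boundary edges. They showed that the best expansion move is a minimum cooperative cut. They also stated that expansions on modular upper bounds achieve an approximation factor β(1+γ). Here β is the gap of the initial bound at the optimum, and γ bounds the ratio between an edge's weights under different labels. We give short, self-contained proofs of both results, and show that the factor is tight for this algorithm.

## 1. Introduction

Expansion moves [1] reduce a multi-label problem to a sequence of binary ones. For metric pairwise potentials, each binary problem is a graph cut [1, 8]. Cooperative cuts [4] go beyond pairwise potentials by letting the edges of a cut share their cost.

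**Definition 1** (Minimum cooperative cut [4]). *The input is a directed graph with terminals $s,t$ and a nonnegative, nondecreasing submodular function $f$ on its edges. The task is to minimize $f(B)$ over all cuts $B$, that is, over all edge sets that meet every path from $s$ to $t$.*

We allow loops and parallel edges. Write $\rho_a(A)=f(A\cup\{a\})-f(A)$. The function $f$ is *nondecreasing* if these marginal costs are nonnegative, and *submodular* if $\rho_a(A)\ge\rho_a(B)$ whenever $A\subseteq B$ and $a\notin B$.

The main result of Jegelka and Bilmes [3] carries this model over to many labels, and has two parts. The best expansion move is a minimum cooperative cut (their Lemma 2). Expansions on modular upper bounds come with an approximation guarantee (their Lemmas 3 and 4). We prove all of these statements from the definitions, keeping the same numbering.

In [3], the proof of the first part distinguishes five kinds of edges, tabulates the resulting graph, analyzes its minimal cuts and maps them back to label boundaries. We reach essentially the same graph by contracting one copy of the input graph per label. Its correctness is then a single equivalence about nodes, and the cost function is used unchanged. Our starting point is that an expansion adds a set to one label class and removes it from all others. Fix et al. [2, Theorem 4.4] use this observation for energies that are submodular in the nodes, which cooperative energies need not be. Kohli et al. [7] treat certain cooperative energies by means of hidden variables.

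The second part is stated in [3] without proof, with a pointer to the method of Boykov et al. [1, Theorem 6.1]; we have not seen the full version announced in [3]. That method splits the energy into the interior, boundary and exterior of each optimal label class, and then accounts for the overlap between classes. Related analyses for Potts energies appear in [6, Section 12.6] and [9]. We keep the test moves of [1], but charge every edge to its tail. The energy becomes a sum over nodes, which the label classes partition with no overlap.

## 2. Multi-label cooperative cut models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph and $\mathcal L$ a finite label set. A labeling $\mathbf x\in\mathcal L^{\mathcal V}$ has unary cost $\psi(\mathbf x)=\sum_v\psi_v(x_v)$, where all $\psi_v\ge0$.

We work with the set $\mathcal F=\{e^k\mid e\in\mathcal E,\ k\in\mathcal L\}$ of *labeled edges*, which holds one copy of each edge for each label. The boundary of a labeling is

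$$\Gamma(\mathbf x)=\{e^k\mid e=(u,v),\ x_u=k,\ x_v\neq k\}.$$

Throughout, $f:2^{\mathcal F}\to\mathbb R_+$ is nondecreasing and submodular, and the energy is

$$E_f(\mathbf x)=\psi(\mathbf x)+f(\Gamma(\mathbf x)).\tag{1}$$

This form covers both models of [3]. For $A\subseteq\mathcal F$, let $A_k=\{e\mid e^k\in A\}$, and let $g$ and the $f_k$ be nonnegative, nondecreasing submodular functions on $\mathcal E$.

**M1** All edges with differently labeled ends share one cost $g$. Orient the undirected edges arbitrarily and take $f(A)=g(\bigcup_kA_k)$.

**M2** The boundary of label $k$ has its own cost $f_k$. Take $f(A)=\sum_kf_k(A_k)$.

In either model, the marginal cost of $e^k$ is nonnegative and cannot increase as $A$ grows, so $f$ meets our assumptions.

## 3. Adaptive upper bounds

We need the modular bounds of [3, 4], which go back to Nemhauser et al. [10]. Given $C\subseteq\mathcal F$, define weights

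$$c(a)=\begin{cases}\rho_a(\mathcal F\setminus\{a\})&\text{if }a\in C,\\ \rho_a(C)&\text{if }a\notin C.\end{cases}$$

These are nonnegative. Write $c(A)=\sum_{a\in A}c(a)$, and let

$$h_C(A)=\kappa+c(A),\qquad \kappa=f(C)-c(C).\tag{2}$$

In M2, this is the sum of the per-label bounds used in [3]. We include the standard proof of its properties.

**Lemma 1.** *We have $h_C\ge f$, $h_C(C)=f(C)$ and $\kappa\ge0$.*

*Proof.* Grow $A$ to $A\cup C$ one element at a time, and do the same starting from $C$. Submodularity gives

$$f(A)+c(C\setminus A)\le f(A\cup C)\le f(C)+c(A\setminus C).$$

This rearranges to $f(A)\le h_C(A)$. Taking $A=\emptyset$ gives $\kappa\ge f(\emptyset)\ge0$, and $h_C(C)=f(C)$ holds by (2). ∎

## 4. Cooperative α-expansions

Fix a labeling $\mathbf x'$ and a label $\alpha$. For $S\subseteq\mathcal V$, let $\mathbf x^S$ equal $\alpha$ on $S$ and $\mathbf x'$ elsewhere. These labelings are the *α-expansions* of $\mathbf x'$. We write $\delta(T)$ for the set of edges leaving a node set $T$.

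**Lemma 2.** *There is a directed graph $\widetilde{\mathcal G}$ on $\mathcal V\cup\{s,t\}$, with a nonnegative, nondecreasing submodular edge cost $\tilde f$, such that*

$$\tilde f\big(\delta(S\cup\{s\})\big)=E_f(\mathbf x^S)\qquad\text{for all }S\subseteq\mathcal V.\tag{3}$$

*A minimum cooperative cut in $\widetilde{\mathcal G}$ yields a best α-expansion of $\mathbf x'$.*

The idea is to take one copy of $\mathcal G$ per label. In copy $\alpha$, we contract into $s$ the nodes that already have label $\alpha$. In every other copy $k$, we contract into $s$ the nodes that do not have label $k$, and reverse the edges.

*Proof.* For $v\in\mathcal V$ and $k\ne\alpha$, define

$$p_\alpha(v)=\begin{cases}s&\text{if }x'_v=\alpha,\\ v&\text{otherwise,}\end{cases}\qquad p_k(v)=\begin{cases}v&\text{if }x'_v=k,\\ s&\text{otherwise.}\end{cases}$$

The elements of $\mathcal F$ themselves become edges of $\widetilde{\mathcal G}$. For $e=(u,v)$, let $e^\alpha$ run from $p_\alpha(u)$ to $p_\alpha(v)$, and let $e^k$ run from $p_k(v)$ to $p_k(u)$ for $k\neq\alpha$. Add the usual terminal edges: $(s,v)$ of weight $\psi_v(x'_v)$ and $(v,t)$ of weight $\psi_v(\alpha)$. Let $\tilde f(B)$ be $f(B\cap\mathcal F)$ plus the weight of the terminal edges in $B$. This function is nonnegative, nondecreasing and submodular.

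Now let $T=S\cup\{s\}$ and $\mathbf x=\mathbf x^S$. A node ends with label $\alpha$ exactly if it had that label or lies in $S$. It ends with label $k\neq\alpha$ exactly if it had label $k$ and lies outside $S$. In other words,

$$x_v=\alpha\iff p_\alpha(v)\in T,\qquad x_v=k\iff p_k(v)\notin T.\tag{4}$$

Hence, for every label $k$ including $\alpha$, the edge $e^k$ leaves $T$ if and only if $x_u=k$ and $x_v\ne k$. This says that $\delta(T)\cap\mathcal F=\Gamma(\mathbf x)$. Of the two terminal edges at $v$, exactly one leaves $T$, and its weight is $\psi_v(x_v)$. This proves (3).

Each $\delta(S\cup\{s\})$ is a cut. Conversely, given a cut $B$, let $S\cup\{s\}$ be the set of nodes reachable from $s$ without using $B$. Then $\delta(S\cup\{s\})\subseteq B$, so $E_f(\mathbf x^S)\le\tilde f(B)$. The two minima therefore agree, and a minimum cut yields a best move. ∎

The last paragraph also shows that approximation factors pass from cuts to moves. If $B$ is a minimal cut, the inclusion is an equality, which gives Claims 1 and 2 of [3].

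Edges with head $s$ never leave $T$ and may be deleted. Of the copies of $e=(u,v)$, only those with label $\alpha$ or $x'_u$ can remain. Thus $\widetilde{\mathcal G}$ needs at most $2|\mathcal E|+2|\mathcal V|$ edges.

## 5. Approximation factor

For a modular cost $h$ with nonnegative weights, Lemma 2 finds the best expansion for $E_h=\psi+h\circ\Gamma$ by an ordinary minimum cut. Call a labeling a *local minimum* of $E_h$ if no expansion, for any label, has strictly smaller energy.

**Lemma 3.** *Let $h(A)=\kappa+c(A)$ with $\kappa\ge0$ and $c\ge0$; for example, $h=h_C$. Let $\gamma\ge1$ satisfy $c(e^k)\le\gamma\,c(e^\ell)$ for all $e,k,\ell$. If $\mathbf x$ is a local minimum of $E_h$, then every labeling $\mathbf y$ satisfies*

$$E_h(\mathbf x)\le E_h(\mathbf y)+\gamma\,c(\Gamma(\mathbf y))\le(1+\gamma)E_h(\mathbf y).$$

*Proof.* Let each node pay for its label and its outgoing boundary edges:

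$$q_u(\mathbf z)=\psi_u(z_u)+\sum_{e=(u,v):\ z_v\ne z_u}c(e^{z_u}).$$

Then $E_h=\kappa+\sum_uq_u$. Fix a label $\alpha$, let $Y=\{u\mid y_u=\alpha\}$, and obtain $\mathbf z$ from $\mathbf x$ by giving label $\alpha$ to all of $Y$.

If $u\in Y$, then $z_u=y_u=\alpha$, and $z_v\ne\alpha$ implies $y_v\ne\alpha$. Hence

$$q_u(\mathbf z)\le q_u(\mathbf y).$$

If $u\notin Y$, then $u$ keeps its label, and only its edges into $Y$ can be newly cut. Each of these costs $c(e^{x_u})\le\gamma\,c(e^{y_u})$. Hence

$$q_u(\mathbf z)\le q_u(\mathbf x)+\gamma\sum_{e=(u,v):\ v\in Y}c(e^{y_u}).$$

Insert these two bounds into $E_h(\mathbf x)\le E_h(\mathbf z)$, and cancel the terms $q_u(\mathbf x)$ with $u\notin Y$:

$$\sum_{u\in Y}q_u(\mathbf x)\le\sum_{u\in Y}q_u(\mathbf y)+\gamma\sum_{e=(u,v):\ u\notin Y,\ v\in Y}c(e^{y_u}).$$

Now sum over $\alpha$. Each node lies in exactly one class $Y$, and each edge cut by $\mathbf y$ enters exactly one class. Adding $\kappa$ to both sides gives the first inequality. The second holds because $\psi\ge0$ and $\kappa\ge0$. ∎

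In M2, let $\rho^k$ denote the marginal costs of $f_k$. By submodularity, the weights of $h_C$ satisfy

$$\rho^k_e(\mathcal E\setminus\{e\})\le c(e^k)\le\rho^k_e(C_k\setminus\{e\})\le f_k(\{e\}).$$

When the denominators are positive, this gives the estimates in [3] for the smallest valid $\gamma$:

$$\gamma\le\max_{e,k,\ell}\frac{\rho^k_e(C_k\setminus\{e\})}{\rho^\ell_e(\mathcal E\setminus\{e\})}\le\max_{e,k,\ell}\frac{f_k(\{e\})}{\rho^\ell_e(\mathcal E\setminus\{e\})}.$$

The algorithm of [3] first runs expansions on $h_\emptyset$ until it reaches a local minimum $\mathbf x^0$. Each later round runs expansions on $h_C$, where $C$ is the boundary of the current labeling. By Lemma 1, such a round starts with $E_{h_C}=E_f$ and ends with $E_{h_C}\ge E_f$, so it cannot increase $E_f$. The output $\hat{\mathbf x}$ therefore satisfies $E_f(\hat{\mathbf x})\le E_f(\mathbf x^0)$.

**Lemma 4.** *Let $\mathbf x^*$ minimize $E_f$, and let $\beta\ge1$ satisfy $h_\emptyset(\Gamma(\mathbf x^*))\le\beta f(\Gamma(\mathbf x^*))$. Let $\gamma$ be as in Lemma 3 for $h=h_\emptyset$. Then*

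$$E_f(\hat{\mathbf x})\le\psi(\mathbf x^*)+\beta(1+\gamma)f(\Gamma(\mathbf x^*))\le\beta(1+\gamma)E_f(\mathbf x^*).$$

*Proof.* By Lemma 1, and then Lemma 3 with $\mathbf y=\mathbf x^*$,

$$E_f(\hat{\mathbf x})\le E_f(\mathbf x^0)\le E_{h_\emptyset}(\mathbf x^0)\le\psi(\mathbf x^*)+(1+\gamma)\,h_\emptyset(\Gamma(\mathbf x^*)).$$

The first inequality of the lemma now follows from the choice of $\beta$. The second follows from $\beta\ge1$ and $\psi\ge0$. ∎

The condition $\beta\ge1$ is automatic unless $f(\Gamma(\mathbf x^*))=0$, and in that case the first inequality shows that $\hat{\mathbf x}$ is optimal. In M1, the weights of $h_\emptyset$ do not depend on the label, so the factor is $2\beta$.

Finally, the factor $\beta(1+\gamma)$ is attained in M2 for all $\beta,\gamma\ge1$, if the initial labeling is arbitrary and only strictly improving moves are accepted. Take $m=\lceil\beta\rceil$ disjoint edges and the labels $0,1,2$. Give each tail the unary costs $(1,0,1+\gamma)$ and each head the unary costs $(\gamma,1+\gamma,0)$. Let

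$$f_1(A)=f_2(A)=\min\{|A|,m/\beta\},\qquad f_0=\gamma f_1.$$

The weights of $h_\emptyset$ are then $\gamma,1,1$ for the three labels. A single edge together with its ends costs $1$ when labeled $(1,2)$, exactly $1+\gamma$ when labeled $(0,0)$, and at least $1+\gamma$ otherwise.

No single expansion turns $(0,0)$ into $(1,2)$, so the all-zero labeling is a local minimum. Its boundary is empty, so later rounds reuse $h_\emptyset$ and the algorithm stops with energy $m(1+\gamma)$. Labeling every edge $(1,2)$ has energy $m/\beta<2$. This is optimal, since every other labeling costs at least $1+\gamma\ge2$. At this optimum $h_\emptyset=m=\beta f$, and the ratio of the two energies is exactly $\beta(1+\gamma)$.
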